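# The Capacity of Passive Linear Networks for Random Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of adjustable resistors or springs can be trained on many tasks at once, and its capacity is usually estimated by counting its edges. We show that this count can fail badly for passive linear networks. We consider random tasks whose Gaussian input forces and readouts extend over all $N$ driven degrees of freedom. With high probability: (a) No choice of nonnegative weights performs more than $O(N+\log\tau)$ tasks, where $\tau$ counts spanning trees or isostatic subnetworks. A flow network with $N$ terminals performs at most $O(N\log N)$, however many edges and hidden nodes it has. (b) If every node is anchored and the largest coordination number is comparable to the mean $z\ge1$, a local contrastive rule with a penalty at each node, started from weak couplings, learns of order $N\log(4z)$ tasks exactly. This matches (a) up to a constant. (c) Beyond the limit in (a), any network that performs as well as a rigid one must itself be stiff. The upper bounds follow from a structure theorem: every normalized inverse Hessian is an average over one fixed set of $e^{O(N+\log\tau)}$ matrices of bounded norm.

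## I. Introduction

A material can acquire a function by adjusting its own interactions. In resistor, flow and spring networks the adjustment can be made by local rules, in which each edge compares its state under two sets of boundary conditions [1,2]. Circuits that learn in this way have been built [3]. As they grow, it becomes important to know how much they can learn and what is gained by adding edges.

Stern, Liu and Balasubramanian [4] studied how training on random linear tasks changes the Hessian of such a system. They found that networks soften below capacity and stiffen above it. By comparing equations with unknowns, they argued that the capacity is proportional to the number of adjustable weights. Earlier, Rocks et al. [5] had measured how many targets a single source can control, and had asked how many different tasks one network can hold.

Recent work has refined this picture. Vu et al. [6] correct the parameter count for reciprocity, which can halve it. Guzman [7] shows that Kirchhoff's law imposes an $\ell_1$ constraint on a resistor perceptron with one output, and analyzes that model with replicas. Convergence of learning is known locally under a coercivity condition [8], and globally for a target-clamped rule without hidden nodes [9]. These results do not determine how many random tasks a general network can satisfy. For a fully connected network the counting bound remains of order $N^2$. That is also the true order in the related problem of fitting an arbitrary positive semidefinite matrix to random quadratic constraints [10].

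In this paper we prove that nonnegative weights lead to a different law. For Gaussian tasks, $N$ degrees of freedom with mean coordination $z\ge1$ can hold at most of order $N\log(4z)$ tasks. On anchored networks without hubs, a local rule attains this order. The count of Ref. [4] therefore has the right order for such networks when $z$ is bounded, and is too large by a factor of order $z/\log z$ when $z$ grows.

Our approach builds on several earlier ideas. Spectral sparsification [11] and sketches of inverse Laplacians [12] show that a network has a short approximate description. This suggests a nearly linear capacity, although a task could depend on details finer than any fixed accuracy. We instead use exact averages over random subnetworks. The underlying resolvent identity is the matrix-forest theorem [13], in its determinantal form [14]. Random forests at different scales were coupled in Ref. [15], and we use the monotone coupling of Lyons [16]. The new step combines three independent coupled sequences to represent the inverse Hessian with only a constant loss in norm.

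Section II defines the model and Section III gives the structure theorem. Section IV derives the capacity and its physical consequences. The appendices contain the proofs.

## II. Tasks and responses in a passive network

Consider $N$ physical degrees of freedom coupled by $N_w$ elements. A displacement $x$ strains element $e$ by $b_e\cdot x$, where the fixed vectors $b_e$ span $\mathbb R^N$. The Hessian and its inverse, the *compliance*, are

$$
H(w)=\sum_e w_e\,b_eb_e^T,\qquad G(w)=H(w)^{-1}. \tag{1}
$$

We call $w$ *admissible* if all $w_e\ge0$ and $H(w)$ is invertible. In a spring network the $b_e$ are the rows of the rigidity matrix. In a flow network, $b_e\cdot x$ is the pressure drop between two nodes, or between a node and the ground.

Following Ref. [4], task $r$ consists of an input force $F_r$, a readout vector $A_r$ and a target $B_r$. It is satisfied when $A_r^TGF_r=B_r$. For $m$ tasks, define the response map and the learning cost by

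$$
\mathcal R(X)=\big(A_r^TXF_r\big)_{r=1}^m,\qquad
\mathcal C(w)=\frac1{2m}\,|\mathcal R(G)-B|^2 . \tag{2}
$$

Unless stated otherwise, the $A_r$ and $F_r$ are independent standard Gaussian vectors, and $B$ is independent of them. This is the ensemble used for the capacity simulations of Ref. [4]. We take the *capacity* $m_c$ to be the largest $m$ for which an admissible solution exists with probability at least $1/2$, when the targets are independent and uniform in $[0.2,1]$.

The susceptibility, or effective conductance, is the Frobenius norm $\bar g=\|G\|_F$. The geometry will enter through

$$
S=N+\log\tau\ \le\ N\big[2+\log(N_w/N)\big], \tag{3}
$$

where $\tau\le\binom{N_w}{N}$ is the number of sets of elements whose vectors form a basis of $\mathbb R^N$. These sets are the spanning trees of a flow network and the isostatic subnetworks of a spring network.

A flow network may also have hidden nodes, which are neither driven nor read. In that case $N$ counts the terminals and $G$ denotes the terminal block of the compliance. Eliminating a hidden node $h$ adds the nonnegative conductance $w_{ih}w_{jh}/\sum_kw_{kh}$ between each pair $i,j$ of its neighbors, including the ground. Hence $G$ is a compliance of the complete graph on the terminals and the ground. By Cayley's formula, all flow networks with $N$ terminals are therefore covered simultaneously by the value

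$$
S=N+(N-1)\log(N+1). \tag{4}
$$

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. The letters $c,C,C_0$ denote positive constants, which are universal unless a dependence is stated.

## III. Passive networks have few distinct responses

The compliances of a fully connected network form a set of dimension of order $N^2$. Our first result shows that, after normalization, this set lies inside a polytope with comparatively few vertices.

**Theorem 1.** *For any vectors $b_e$ spanning $\mathbb R^N$ there is a set $\mathcal D=-\mathcal D$ of $N\times N$ matrices of unit Frobenius norm, with $\log|\mathcal D|\le 8S$, such that every admissible $w$ satisfies*

$$
G(w)\in 200\,\bar g(w)\,\operatorname{conv}\mathcal D. \tag{5}
$$

*For a flow network and an integer $1\le D\le N$, there is also such a set with $\log|\mathcal D|\le17N\log(2D)$ for which (5) holds whenever $(\operatorname{tr}G)^2\le D\operatorname{tr}G^2$.*

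No bound on the weights or on the condition number of $H$ is assumed.

The idea is to assemble an isostatic subnetwork at random, in stages. Let $P_k$ project onto the floppy modes left at stage $k$. For a suitable assembly process, the average of $P_k$ is $(I+t_kH)^{-1}$, where $t_k$ doubles at each stage. Three independent assemblies then give the exact identity

$$
G=\mathbb E\sum_{k\ge0}(t_{k+1}-t_{k-1})\,P_{k-1}P'_kP''_{k+1}. \tag{6}
$$

The weights affect only the probabilities of the assembly histories, and only $e^{O(S)}$ histories matter. Because the floppy spaces are nested and three independent factors appear, the random matrix in (6) has root-mean-square norm of order $\bar g$. Appendix A gives the proof.

Nonnegativity is essential. With signed weights on a complete graph, as in the node networks of Ref. [4], every positive definite matrix is a compliance, and our bounds do not apply.

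## IV. Training for many tasks

### A. A limit for every learning rule

Let $\mathcal C_{\rm rigid}=|B|^2/2m$ be the cost of a network that does not respond at all.

**Theorem 2.** *Suppose that $m\ge C_0S$ and that the targets are nonzero. With probability at least $1-e^{-N}$, the following hold for all admissible $w$ simultaneously.*

*(a) The fraction of responses whose sign is opposite to their target is at least $\frac12-C(S/m)^{1/6}\ge\frac14$. In particular, there is no solution.*

*(b) The cost obeys $\mathcal C(w)\ge\mathcal C_{\rm rigid}-C\|B\|_\infty^2\,S/m$.*

*(c) If $\mathcal C(w)\le\mathcal C_{\rm rigid}$, then*

$$
\bar g\le C\,\|B\|_\infty\sqrt{S/m}. \tag{7}
$$

*The hypothesis of (c) holds whenever $w_e\,\partial\mathcal C/\partial w_e=0$ for every element $e$.*

The last condition is met at every admissible fixed point of gradient descent on all the weights. Part (c) thus proves, for passive networks, the stiffening beyond capacity described in Ref. [4], and gives a rate for it. The proof is in Appendix B.

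### B. A local rule reaches the limit

Take a simple graph on $n$ nodes, each with $d$ coordinates, so that $N=dn$. Assume that its mean degree is $z\ge1$ and its largest degree is at most $\Lambda z$. An edge $e=\{i,j\}$ has strain $b_e\cdot x=\nu_e\cdot(x_i-x_j)$, where $\nu_e\in\mathbb R^d$ is any unit vector. Flow networks are the case $d=1$. Every coordinate is *anchored* to the ground with fixed unit stiffness, so that

$$
H=I+L(w),\qquad L(w)=\sum_{\text{edges }e}w_e\,b_eb_e^T .
$$

Let $W_i=\sum_{e\ni i}w_e$ be the total weight at node $i$, and let $\rho=\mathcal R(G)-B$ be the vector of errors. We train with the rule

$$
\dot w_e=\frac1m\sum_r\rho_r\,(b_e\cdot GA_r)(b_e\cdot GF_r)-\mu\sum_{i\in e}(W_i-2\delta)_+ , \tag{8}
$$

where $x_+=\max(x,0)$. When $w_e=0$, the right side is replaced by its positive part.

The first term is $-\partial\mathcal C/\partial w_e$, the contrastive update in the limit of small nudges [1,4]. It multiplies the strains that the input and output forces produce on edge $e$. The second term weakens the edges of an overloaded node. Both terms are local.

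**Theorem 3.** *Fix $d$ and $\Lambda$. For every sufficiently small $\delta>0$ there are $\varepsilon,c,N_0>0$, depending only on $d,\Lambda,\delta$, with the following property. Take an anchored network as above with $N\ge N_0$, put $p=\lceil\log(4z)\rceil$, and let $m\le\varepsilon^2Np$. With probability at least $1-e^{-cN}$, the rule (8) satisfies*

$$
\mathcal C(t)\le\mathcal C(0)\,e^{-cNt/m}
$$

*for every $\mu\ge N^3$, every initial $w\ge0$ with all $W_i\le2\delta$, and every target vector with $\|B\|_\infty\le\varepsilon N$ and $|B|\le\varepsilon N\sqrt p$. The weights converge to an exact solution, and $I\preceq H\preceq(1+6\delta)I$ at all times.*

The conditions on $B$ hold whenever all $|B_r|\le\sqrt N$, which is the size of an untrained response. The proof, in Appendices C and D, shows that whatever the current error is, it can be reduced by moving weight onto some matching of the graph.

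Counting the anchors as elements in (3) gives $S\le2Np$. Theorems 2 and 3, together with (4), now yield the capacity.

**Corollary.** *For the anchored networks of Theorem 3 and large $N$,*

$$
c\,N\log(4z)\le m_c\le C\,N\log(4z), \tag{9}
$$

*where $c$ depends only on $d$ and $\Lambda$. The largest capacity of a flow network with $N$ terminals and any number of hidden nodes is of order $N\log N$. The anchored complete graph attains this order without hidden nodes.*

Theorem 3 also shows that a network can be filled to a constant fraction of its capacity while its spectrum stays nearly flat. Isolated soft modes are therefore not necessary for learning. This is consistent with their appearance in Ref. [4], where the rule has neither a penalty nor fixed anchors.

### C. Dimension, softness and generalization

Theorem 1 constrains trained networks in three further ways, whatever rule produced them.

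**Theorem 4.** *Each statement holds with probability at least $1-e^{-N}$, for all admissible weights simultaneously.*

*(a) A flow network that satisfies $m$ tasks with nonzero targets has*

$$
\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}\ge\frac14\exp\!\Big(\frac{m}{C_0N}\Big). \tag{10}
$$

*(b) Let $A_r$ and $F_r$ instead be independent centered Gaussian vectors with any covariances at most $I$. Suppose that $m\ge8S$ and $|B_r|=B_0>0$ for all $r$. Then every solution has $\bar g\ge cB_0\sqrt{m/S}$.*

*(c) Return to standard Gaussian vectors, and let $B=\mathcal R(G_*)$ for a fixed nonzero matrix $G_*$. If $m\ge C_0S$, the expected cost on a new task satisfies*

$$
\tfrac12\|G-G_*\|_F^2\le C\Big[\mathcal C(w)+\frac Sm\|G_*\|_F^2\Big].
$$

The left side of (10) is the participation ratio of the spectrum of $G$, which counts the modes that carry thermal fluctuations. Counting the parameters of a low-rank matrix would suggest that about $m/N$ modes suffice. A flow network needs exponentially many in $m/N$. This measure differs from the effective dimension of Ref. [4], which is built from $G^2$, and we make no claim about the latter.

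Part (b) covers layouts with separate input and output nodes, to which Theorem 2 does not apply. Such a layout can hold many more than $S$ tasks only if its outputs are small compared with its susceptibility.

Part (c) shows the benefit of a small capacity. A flow network that fits of order $N\log N$ examples of a linear map predicts new examples to a fixed relative accuracy, however many conductances were adjusted.

## V. Discussion

For Gaussian tasks, the capacity of a passive linear network is limited by $N$ plus the logarithm of the number of its isostatic subnetworks. On anchored networks without hubs this limit is attained up to a constant. A node with $z$ edges contributes about $\log z$ tasks, which is the information needed to select one neighbor.

Several questions remain open. Our constants are far from sharp, so the theorems describe scaling and do not predict thresholds in small simulations. We have not proved a matching lower bound for graphs dominated by hubs, for networks without anchors, or for the rule without its penalty.

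The statement about hidden nodes is specific to flow networks, since spring networks with freely placed internal nodes can realize general balanced positive semidefinite responses [17]. Signed couplings, nonlinear elements and imposed displacements also lie outside our theorems. They are natural places to look for a capacity proportional to the number of edges.

## Appendix A: Compliance as an average over floppy modes

We use a result of Lyons [16, Eq. (2.12) and Theorem 2.9]. For a positive semidefinite matrix $J$, the law $\mathbb P(T)=\det J_T/\det(I+J)$ on index sets $T$ is determinantal with kernel $J(I+J)^{-1}$. Here $J_T$ is the principal submatrix on $T$. If two kernels are ordered as quadratic forms, their laws are stochastically ordered. By Strassen's theorem, the two random sets can then be coupled so that one contains the other.

Fix an admissible $w$, and let $\Gamma$ be the Gram matrix of the vectors $\sqrt{w_e}\,b_e$. For $t\ge0$, draw a set $T$ of elements from the law with $J=t\Gamma$. Its vectors are almost surely linearly independent. Let $P_T$ project orthogonally onto the floppy space $\{x:b_e\cdot x=0\text{ for all }e\in T\}$.

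**Lemma 1.** *We have $\mathbb EP_T=(I+tH)^{-1}$. The variance of $\operatorname{rank}P_T$ is at most its mean. For $t_1\le t_2\le\cdots$, the sets can be coupled so that $T_1\subseteq T_2\subseteq\cdots$.*

*Proof.* The first statement is known [13,14], and we recall its proof. The Cauchy–Binet formula gives $\det(I+tH)=\sum_T\det(t\Gamma_T)$. Appending a vector $x$ to $T$ multiplies the Gram determinant by $x^TP_Tx$. Therefore

$$
\det(I+tH+xx^T)=\sum_T\det(t\Gamma_T)\,(1+x^TP_Tx).
$$

Dividing by $\det(I+tH)$ gives $x^T(I+tH)^{-1}x=\mathbb E\,x^TP_Tx$.

Next, $\mathbb E\,u^{|T|}=\prod_a(1+ut\lambda_a)/(1+t\lambda_a)$, where $\lambda_a$ are the $N$ eigenvalues of $H$. Hence $\operatorname{rank}P_T=N-|T|$ is distributed as a sum of independent Bernoulli variables, which gives the variance bound. Finally, the kernels increase with $t$, and the couplings of consecutive sets can be joined into a Markov chain. ∎

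**Proof of Theorem 1.** Rescale $w$ so that $\|G\|_F=1$. Assume $\operatorname{tr}G\le\sqrt D$, which always holds for $D=N$. Put

$$
t_{-1}=t_0=0,\qquad t_k=2^k/\sqrt D\quad(k\ge1),\qquad K_k=(I+t_kH)^{-1}.
$$

Lemma 1 provides projections $I=P_{-1}=P_0\succeq P_1\succeq\cdots$ with $\mathbb EP_k=K_k$. For $k\ge1$, their ranks $f_k$ satisfy

$$
\operatorname{Var}f_k\le\mathbb Ef_k=\operatorname{tr}K_k\le\frac{\operatorname{tr}G}{t_k}\le2^{-k}D. \tag{A1}
$$

In particular, $P_k=0$ for all large $k$, almost surely. Let $(P'_k)$ and $(P''_k)$ be independent copies of the whole sequence, and define

$$
\alpha_k=t_{k+1}-t_{k-1},\qquad Y_k=P_{k-1}P'_kP''_{k+1},\qquad X=\sum_{k\ge0}\alpha_kY_k .
$$

*Step 1: the norm of $X$.* For $j\le k$, nesting and cyclicity of the trace give

$$
\operatorname{tr}(Y_j^TY_k)=\operatorname{tr}(P'_jP_{k-1}P'_kP''_{k+1}).
$$

Averaging over the first and third sequences turns this into $\operatorname{tr}(P'_jK_{k-1}P'_kK_{k+1})$. By the Cauchy–Schwarz inequality and $K_{k+1}^2\preceq K_{k-1}^2$, its absolute value is at most

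$$
\|K_{k-1}P'_k\|_F\,\|P'_kK_{k+1}\|_F\le\operatorname{tr}(K_{k-1}^2P'_k).
$$

Thus $|\mathbb E\operatorname{tr}(Y_j^TY_k)|\le q_k$ for $j\le k$, where $q_k=\operatorname{tr}(K_{k-1}^2K_k)$ for $k\ge1$. Since $Y_0=P''_1$, we may take $q_0=\operatorname{tr}K_1$. Using $\sum_{j\le k}\alpha_j=t_k+t_{k+1}$, we obtain

$$
\sum_{j,k}\alpha_j\alpha_k\,\big|\mathbb E\operatorname{tr}(Y_j^TY_k)\big|\le2\sum_{k\ge0}\alpha_k(t_k+t_{k+1})\,q_k .
$$

We have $q_0=q_1\le D/2$, so the first two terms of the last sum are at most $2$ and $12$. For $k\ge2$ the term is at most $18\,t_{k-1}^2\operatorname{tr}K_{k-1}^3$. For each eigenvalue $g$ of $G$,

$$
\sum_{k\ge1}\frac{t_k^2\,g^3}{(g+t_k)^3}\le\sum_{0<t_k\le g}t_k^2+\sum_{t_k>g}\frac{g^3}{t_k}\le\frac{10}{3}g^2 .
$$

The terms with $k\ge2$ therefore total at most $60$. The series for $X$ converges in mean square, and

$$
\mathbb E\|X\|_F^2\le148<13^2. \tag{A2}
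$$

*Step 2: the mean of $X$.* The resolvent identity reads $K_{k-1}-K_{k+1}=\alpha_kHK_{k-1}K_{k+1}$. By independence,

$$
\alpha_k\,\mathbb EY_k=\alpha_kK_{k-1}K_kK_{k+1}=G\,(K_{k-1}K_k-K_kK_{k+1}).
$$

The sum over $k$ telescopes to $\mathbb EX=G$, which is (6).

*Step 3: unusual histories.* Let $\Omega$ be the event that $\sum_{k\ge1}f_k\le2D$ for all three sequences. By (A1), each of these sums has mean at most $D$ and standard deviation at most $\sum_{k\ge1}(2^{-k}D)^{1/2}<\sqrt{6D}$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le18/D$, and hence

$$
\mathbb E\big[f''_1\mathbf 1_{\Omega^c}\big]\le\frac D2\cdot\frac{18}D+\sqrt{\frac D2\cdot\frac{18}D}=12 .
$$

Since $X=XP''_1$, the rank of $X$ is at most $f''_1$. The sum of its singular values therefore obeys $\|X\|_*\le\sqrt{f''_1}\,\|X\|_F$. By (A2) and Cauchy–Schwarz,

$$
\big\|\mathbb E[X\mathbf 1_{\Omega^c}]\big\|_*\le13\sqrt{12}<46 .
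$$

Take a $\frac12$-net of the unit sphere with at most $5^N$ points. Its convex hull contains the ball of radius $\frac12$. Every matrix with $\|\cdot\|_*\le1$ thus lies in $4\operatorname{conv}\{\pm uv^T\}$, where $u$ and $v$ range over the net.

*Step 4: counting.* Consider all increasing sequences of linearly independent sets of elements for which $\sum_{k\ge1}f_k\le2D$. Let $\mathcal D$ consist of the matrices $\pm uv^T$ above, together with $\pm X/\|X\|_F$ for every nonzero $X$ built from three such sequences. This set does not depend on $w$, and

$$
G=\mathbb E[X\mathbf 1_\Omega]+\mathbb E[X\mathbf 1_{\Omega^c}]\in(13+4\cdot46)\operatorname{conv}\mathcal D .
$$

This proves (5).

For $D=N$, a sequence is specified by the basis at which it ends and by the number of stages for which each basis element is absent. These $N$ numbers sum to $\sum_{k\ge1}f_k\le2N$. There are at most $\tau\binom{3N}{N}\le\tau8^N$ sequences, so

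$$
|\mathcal D|\le2(\tau8^N)^3+2\cdot25^N\le e^{8S}.
$$

In a flow network, $P_k$ is determined by the $f_k$ components of $T_k$ that do not contain the ground. Specify $P_1$ by labeling the nodes with $0,\dots,f_1$, using $0$ for the grounded component. Specify $P_{k+1}$ by labeling the $f_k$ ungrounded components of the previous stage in the same way. The largest label in each list gives the length of the next list, so the concatenated lists determine the sequence of projections. There are at most $N+2D\le3N$ labels, and we pad with zeros to this length. Hence

$$
|\mathcal D|\le2(2D+1)^{9N}+2\cdot25^N\le(2D)^{17N}.\qquad∎
$$

## Appendix B: Networks beyond capacity

We apply Mendelson's small-ball method [18] to the set $\mathcal D$. Two standard inequalities are needed [19]. First, for a $\theta^{-1}$-Lipschitz function $\psi$ and independent random signs $\epsilon_r$, symmetrization and contraction give

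$$
\mathbb E\sup_X\sum_r\big[\mathbb E\psi(\xi_r(X))-\psi(\xi_r(X))\big]\le\frac2\theta\,\mathbb E\sup_X\sum_r\epsilon_r\xi_r(X)
$$

whenever the processes $\xi_r$ are independent. Second, suppose that a function of $m$ independent variables changes by at most $1/m$ when one variable changes. Then it exceeds its mean by $x$ with probability at most $e^{-2mx^2}$.

**Lemma 2.** *Let $\mathcal D=-\mathcal D$ consist of matrices of unit Frobenius norm, with $\log|\mathcal D|\le s\le m$, and let $\beta\ge1$. Each statement holds with probability at least $1-e^{-s}$.*

*(i) For fixed $B$, all $X\in\operatorname{conv}\mathcal D$ satisfy $B\cdot\mathcal R(X)\le4\|B\|_\infty\sqrt{ms}$. This remains true if $A_r$ and $F_r$ have covariances at most $I$.*

*(ii) Fix signs $\sigma_r$ and $0<\theta\le1$, and let $\psi(x)=\min\{1,(-x)_+/\theta\}$. All $X\in\beta\operatorname{conv}\mathcal D$ with $\|X\|_F=1$ satisfy*

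$$
\frac1m\sum_r\psi\big(\sigma_r\mathcal R(X)_r\big)\ge\frac12-C\sqrt\theta-\frac{C\beta}{\theta}\sqrt{\frac sm}.
$$

*(iii) If $m\ge C\beta^2s$, all such $X$ satisfy $|\mathcal R(X)|^2\ge cm$.*

*Proof.* Let $X$ have singular values $x_a$ with $\sum_ax_a^2\le1$, and put $\xi=A^TXF$. For $|\lambda|\le1/\sqrt2$,

$$
\mathbb Ee^{\lambda\xi}=\prod_a(1-\lambda^2x_a^2)^{-1/2}\le e^{\lambda^2}. \tag{B1}
$$

Smaller covariances multiply $X$ by contractions, so (B1) still holds for them. Take $\|B\|_\infty=1$ and $\lambda=\sqrt{s/2m}$. Markov's inequality gives $\mathbb P(B\cdot\mathcal R(X)>4\sqrt{ms})\le e^{-2s}$. A union bound over $\mathcal D$ proves (i).

If $\|X\|_F=1$, then $\xi$ has the law of $\zeta_0(\sum_ax_a^2\zeta_a^2)^{1/2}$, with independent standard Gaussians $\zeta_0,\zeta_1,\dots$. Convexity gives $\mathbb E|\xi|^{-1/2}\le(\mathbb E|\zeta_0|^{-1/2})^2$, so $\mathbb P(|\xi|\le\theta)\le C\sqrt\theta$. By symmetry, $\mathbb E\psi(\pm\xi)\ge\frac12-C\sqrt\theta$.

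By contraction and (B1), the largest shortfall of the average in (ii) below its mean has expectation at most

$$
\frac{2\beta}{\theta m}\,\mathbb E\max_{X\in\mathcal D}\sum_r\epsilon_r\mathcal R(X)_r\le\frac{2\beta}{\theta m}\Big(\frac s\lambda+\lambda m\Big)\le\frac{C\beta}\theta\sqrt{\frac sm}.
$$

The bounded-differences inequality with $x=\sqrt{s/m}$ proves (ii).

For (iii), take $\theta$ to be a small constant, so that the right side of (ii) is at least $\frac14$. Since $\psi(x)\le|x|/\theta$, we get $\|\mathcal R(X)\|_1\ge\theta m/4$. The claim follows from Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Condition on $B$, and apply Lemma 2 to $X=G/\bar g$ with $s=8S$ and $\beta=200$. Part (a) follows from (ii) with $\sigma_r=\operatorname{sign}B_r$ and $\theta=(S/m)^{1/3}$. Expanding the square in (2) and using (i) and (iii) gives

$$
\mathcal C(w)\ge\mathcal C_{\rm rigid}-C\bar g\,\|B\|_\infty\sqrt{S/m}+c\,\bar g^2 .
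$$

This implies (c), and minimizing over $\bar g$ gives (b).

Finally, $G(\lambda w)=G(w)/\lambda$, so $\sum_ew_e\,\partial\mathcal C/\partial w_e=-\rho\cdot\mathcal R(G)/m$. If this vanishes, then $|B|^2=|\rho|^2+|\mathcal R(G)|^2$, and hence $\mathcal C\le\mathcal C_{\rm rigid}$. ∎

**Proof of Theorem 4.** (a) Repeat the proof of Theorem 2(a) with the second set in Theorem 1. For $C_0$ large enough, it excludes solutions with participation ratio at most $D$ whenever $m\ge C_0N\log(2D)$. Let $D_*=\lfloor\frac12e^{m/(C_0N)}\rfloor$. If $D_*=0$, then (10) is trivial. Otherwise take $D=\min(D_*,N)$. Either there is no solution, or every solution has ratio greater than $D_*\ge\frac14e^{m/(C_0N)}$.

(b) By Lemma 2(i), a solution obeys $mB_0^2=B\cdot\mathcal R(G)\le800\,\bar gB_0\sqrt{8mS}$.

(c) Add $\pm G_*/\|G_*\|_F$ to $\mathcal D$ and take $s=9S$. Put $\eta=C'\sqrt{S/m}$ with $C'$ a large constant, and choose $C_0$ so that $\eta\le1$. If $\|G-G_*\|_F\le\eta\|G_*\|_F$, we are done. Otherwise $\bar g\le(2/\eta)\|G-G_*\|_F$, and so

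$$
\frac{G-G_*}{\|G-G_*\|_F}\in\frac{401}\eta\operatorname{conv}\mathcal D .
$$

Lemma 2(iii) applies with $\beta=401/\eta$ and gives $2\mathcal C(w)\ge c\|G-G_*\|_F^2$. ∎

## Appendix C: Responses produced by matchings

We now work in the setting of Theorem 3. Constants may depend on $d$ and $\Lambda$, and $N$ is large. For a matching $\Pi$ of the graph, the matrix $P_\Pi=\frac12\sum_{e\in\Pi}b_eb_e^T$ is an orthogonal projection. Let $\mathcal P$ be the set of these projections, including $0$. Define

$$
Q=\{u\in\mathbb R^m:\|u\|_\infty\le1,\ |u|\le\sqrt p\},
$$

$$
h_Q(y)=\max_{u\in Q}y\cdot u,\qquad h(y)=\max_{P\in\mathcal P}y\cdot\mathcal R(P).
$$

The next lemma shows that the convex hull of the points $\mathcal R(P)$ contains a multiple of $Q$. The same body arises for random polytopes with independent vertices [20]. Here the vertices are strongly dependent.

**Lemma 3.** *There are constants $\gamma,C_1,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $N\ge N_0(\varepsilon)$ and $m\le\varepsilon^2Np$. With probability at least $1-e^{-c(\varepsilon)N}$:*

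*(i) All $|A_r|$ and $|F_r|$ are at most $2\sqrt N$, and $\mathcal R(I)\in4\varepsilon NQ$.*

*(ii) For every $k\ge1$, every product $X$ of $k$ members of $\operatorname{conv}\mathcal P$ has $\mathcal R(X)\in C_1\sqrt k\,NQ$.*

*(iii) For every $y$, we have $h(y)\ge\gamma N\,h_Q(y)$.*

The proof uses three standard Gaussian estimates [19,21]:

- *Concentration.* An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2\ell^2}$.
- *Sudakov's inequality.* If $K$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\sigma$, their expected maximum is at least $c\sigma\sqrt{\log K}$.
- *Lower tail.* If $0\le\lambda_j\le1$, a sum $\sum_j\lambda_j\zeta_j^2$ of squared independent standard Gaussians falls below half its mean with probability at most $\exp(-\sum_j\lambda_j/16)$.

*Proof.* The conclusions survive the deletion of tasks, so we take $m=\lfloor\varepsilon^2Np\rfloor>p$. Note that $p=O(\log N)$.

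*Step 1: upper bounds.* Let $\Omega_0$ be the event that all $|A_r|,|F_r|\le2\sqrt N$. It fails with probability at most $2me^{-N/2}$. On $\Omega_0$, every $X$ with $\|X\|\le1$ has $\|\mathcal R(X)\|_\infty\le4N$.

Fix such an $X$ and condition on readouts of length at most $2\sqrt N$. The coordinates of $\mathcal R(X)$ are then independent centered Gaussians of variance at most $4N$. Hence

$$
\mathbb P\big(\Omega_0\text{ and }|\mathcal R(X)|>2\sqrt N(\sqrt m+x)\big)\le e^{-x^2/2}. \tag{C1}
$$

Taking $X=I$ and $x=\sqrt m$, and bounding each coordinate by its Gaussian tail, proves (i).

There are at most $(1+\Lambda z)^n\le e^{bNp}$ matchings, where $b=1+\log\Lambda$. Apply (C1) with $x=2\sqrt{kbNp}$ to all products of $k$ members of $\mathcal P$, and sum over $k$. By multilinearity this proves (ii) with $C_1=6\sqrt b$.

*Step 2: many separated matchings.* Put $M=nz/2$, $q=\lfloor n/(8\Lambda)\rfloor$ and $x=M/q\ge4z$. When a matching of $q$ edges is built one edge at a time, at least $M-2q\Lambda z\ge M/2$ choices remain at each step. There are therefore at least $(x/2)^q\ge x^{q/2}$ such matchings.

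The number of them with at most $q/50$ edges outside a given one is at most $(50e)^{q/50}(50ex)^{q/50}\le x^{q/4}$. Greedy selection leaves at least $x^{q/4}$ matchings, any two of which differ in more than $q/50$ edges.

Each edge in the symmetric difference of $\Pi$ and $\Pi'$ contributes $\frac12$ to $\|P_\Pi-P_{\Pi'}\|_F^2$, through two off-diagonal blocks. Thus, for some constant $a>0$, the set $\mathcal P$ contains at least $e^{aNp}$ projections with pairwise squared Frobenius distances at least $aN$. Keep $\lceil e^{aNp/40}\rceil$ of them.

*Step 3: the mean of $h$.* Let $\mathcal Y=\{y:\|y\|_\infty\le1,\ |y|^2=p\}$, and fix $y\in\mathcal Y$. Given the readouts, the variables $y\cdot\mathcal R(P)$ are centered and jointly Gaussian. Their squared distances are

$$
\sum_ry_r^2\,|(P-P')A_r|^2 .
$$

For two distinct kept projections, this is a Gaussian quadratic form with eigenvalues in $[0,1]$ and mean at least $aNp$. It falls below $aNp/2$ with probability at most $e^{-aNp/16}$. With probability tending to one, this happens for no pair.

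Sudakov's inequality then bounds the conditional mean of $h(y)$ below by $cNp$. For readouts of length at most $2\sqrt N$, the function $h(y)$ is $2\sqrt{Np}$-Lipschitz in the forces. So, with probability at least $\frac12$, both $\Omega_0$ and $h(y)\ge cNp/2$ hold.

Define $\tilde h$ in the same way as $h$, after projecting every $A_r$ and $F_r$ onto the ball of radius $2\sqrt N$. Then $\tilde h=h$ on $\Omega_0$, and $\tilde h(y)$ is $\sqrt{8N}\,|y|$-Lipschitz in all the Gaussian variables. Writing $\varphi(y)=\mathbb E\tilde h(y)$, we have for every $y$

$$
\mathbb P\big(|\tilde h(y)-\varphi(y)|\ge x\big)\le2e^{-x^2/(16N|y|^2)}. \tag{C2}
$$

It follows that $\varphi\ge3\kappa Np$ on $\mathcal Y$, for a constant $0<\kappa\le1$ that does not depend on $\varepsilon$.

The function $\varphi$ is convex, positively homogeneous, and invariant under permutations and sign changes of the coordinates. Let $v$ be supported on a set $J$ of $p$ coordinates. Making its entries nonnegative and averaging over permutations of $J$ gives

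$$
\varphi(v)\ge\|v\|_1\,\varphi(\mathbf 1_J)/p\ge3\kappa N\|v\|_1 .
$$

*Step 4: uniform bounds.* The set $\mathcal Y$ has a net of radius $\kappa\sqrt p/C_1$ with at most $(1+2C_1/\kappa)^m$ points. By (C2), the bound $\tilde h\ge2\kappa Np$ fails at a given point with probability at most $2e^{-\kappa^2Np/16}$. For $\varepsilon_0$ small, a union bound covers the net. By (ii), $h$ is $C_1N\sqrt p$-Lipschitz in $y$. Therefore

$$
h(u)\ge\kappa Np\qquad\text{for all }u\in\mathcal Y. \tag{C3}
$$

The vectors with $\|v\|_1=1$ and at most $p$ nonzero coordinates have an $\ell_1$-net of radius $\kappa/4$ and size at most $m^p(1+8/\kappa)^p=e^{O(\log^2N)}$. The bound $\tilde h\ge2\kappa N$ fails at a given point with probability at most $2e^{-\kappa^2N/16}$. Since $h$ is $4N$-Lipschitz in $\ell_1$, we obtain

$$
h(v)\ge\kappa N\|v\|_1\qquad\text{whenever }|\operatorname{supp}v|\le p. \tag{C4}
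$$

Fix a set $J$ of $p$ tasks and signs $\sigma\in\{\pm1\}^J$. By (C4) and convex separation, some $X_{J,\sigma}\in\operatorname{conv}\mathcal P$ has $\mathcal R(X_{J,\sigma})_r=\kappa N\sigma_r$ for all $r\in J$. Choose the one of least Frobenius norm, and set $X_{J,\sigma}=0$ on the event that none exists.

This matrix depends only on the tasks in $J$, so (C1) applies to the remaining tasks. A union bound over the at most $(2m)^p$ choices gives

$$
\big|\mathcal R(X_{J,\sigma})_{J^c}\big|\le4\sqrt{Nm}\le4\varepsilon N\sqrt p\qquad\text{for all }J,\sigma. \tag{C5}
$$

The total probability excluded in Steps 1 and 4 is at most $e^{-c(\varepsilon)N}$.

*Step 5: all directions.* By continuity, it suffices to prove (iii) when $y$ has no zero coordinate. Let $u$ be $y$ with its coordinates clipped to $[-1,1]$. Since $m>p$, we can rescale $y$ so that $u\in\mathcal Y$. Then $v=y-u$ is supported on some set $J$ of $p$ coordinates, and $h_Q(y)\le p+\|v\|_1$.

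From (C3),

$$
h(y)\ge\kappa Np-4N\|v\|_1 .
$$

Testing $y$ against $X_{J,\sigma}$ with $\sigma_r=\operatorname{sign}y_r$, and using (C5),

$$
h(y)\ge\kappa N\|v\|_1-4\varepsilon Np .
$$

Add $\kappa/8$ times the first inequality to the second. For $\varepsilon_0\le\kappa^2/64$, this yields $h(y)\ge(\kappa^2/32)\,N(p+\|v\|_1)$. Thus (iii) holds with $\gamma=\kappa^2/32$. ∎

## Appendix D: Convergence of the local rule

**Proof of Theorem 3.** We work on the event of Lemma 3, after which the argument is deterministic. The hypothesis on the targets says that $B\in\varepsilon NQ$.

*Step 1: the weights stay small.* Put

$$
V=\mathcal C+U,\qquad U=\frac\mu2\sum_i(W_i-2\delta)_+^2 .
$$

Equation (8) is the gradient flow of $V$ constrained to $w\ge0$. Since $\nabla V$ is locally Lipschitz, it has a unique absolutely continuous solution for as long as $w$ stays bounded [22]. At almost every time, the definition of the rule gives

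$$
\dot V=-|\dot w|^2,\qquad \dot w\cdot(w'-w)\ge-\nabla V\cdot(w'-w)\quad\text{for all }w'\ge0. \tag{D1}
$$

Initially $U=0$ and all $|\rho_r|\le5N$, so $V\le13N^2$ throughout. Hence $(W_i-2\delta)_+^2\le26/N$, and $W_i\le3\delta$ for large $N$. The solution therefore exists for all times. The bound $(b_e\cdot x)^2\le2|x_i|^2+2|x_j|^2$ gives $\|L\|\le6\delta$, which is the claim about $H$.

We also have

$$
L\in12\delta\operatorname{conv}\mathcal P. \tag{D2}
$$

To see this, assign arbitrary real values $g_e$ to the edges. Build a matching $\Pi$ greedily from the edges of positive value, in decreasing order of value. Let $\pi_i$ be the value of the chosen edge at node $i$, or zero if there is none. Every edge $e=\{i,j\}$ has $g_e\le\pi_i+\pi_j$, so

$$
\sum_eg_ew_e\le3\delta\sum_i\pi_i=6\delta\sum_{e\in\Pi}g_e .
$$

By separation, $w$ lies in $6\delta$ times the convex hull of the indicator vectors $\mathbf 1_\Pi$. Since $L(\mathbf 1_\Pi)=2P_\Pi$, this proves (D2).

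*Step 2: a direction of descent.* By Lemma 3(iii), some matching $\Pi$ satisfies $\rho\cdot\mathcal R(P_\Pi)\ge\gamma Nh_Q(\rho)$. Put $w'=\delta\mathbf 1_\Pi$ and $L'=L(w')=2\delta P_\Pi$.

The derivative of $\rho$ in the direction $w'-w$ is $\rho'=-\mathcal R\big(G(L'-L)G\big)$. Expanding $G=\sum_{k\ge0}(-L)^k$, we find that the terms of first order in $L$ cancel in $\rho+\rho'$:

$$
\rho+\rho'=\mathcal R(I)-B-\mathcal R(L')-\mathcal R(Z),
$$

$$
Z=\sum_{k\ge2}\Big[(k-1)(-L)^k+\sum_{i+j=k-1}(-L)^iL'(-L)^j\Big].
$$

For $\delta\le1/24$, Lemma 3(ii) and (D2) give

$$
\mathcal R(Z)\in C_1\sum_{k\ge2}2k^{3/2}(12\delta)^k\,NQ\subseteq C_2\delta^2NQ ,
$$

where $C_2$ does not depend on $\delta$ or $\varepsilon$. Take $\delta\le\gamma/(2C_2)$ and then $\varepsilon\le\min(\varepsilon_0,\gamma\delta/10)$. Since $Q$ contains the unit ball, $h_Q(\rho)\ge|\rho|$. Therefore

$$
\rho\cdot\rho'\le\rho\cdot(\rho+\rho')\le(5\varepsilon+C_2\delta^2-2\gamma\delta)\,Nh_Q(\rho)\le-\gamma\delta N|\rho| .
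$$

Equivalently,

$$
-\nabla\mathcal C\cdot(w'-w)\ge\gamma\delta N\sqrt{2\mathcal C/m}. \tag{D3}
$$

The same direction lowers the penalty. Every overloaded node has $W_i-W'_i\ge\delta$, so

$$
-\nabla U\cdot(w'-w)\ge\mu\delta\sum_i(W_i-2\delta)_+\ge\delta\sqrt{2\mu U}. \tag{D4}
$$

*Step 3: exponential decay.* Both weight vectors are nonnegative, and their node totals are at most $3\delta$ and $\delta$. Thus $|w'-w|^2\le|w|^2+|w'|^2\le5\delta^2N$. Combining (D1), (D3) and (D4), and using $\mu\ge N^3$, we obtain

$$
-\dot V=|\dot w|^2\ge\frac{2\gamma^2N^2\mathcal C/m+2\mu U}{5N}\ge\frac{2\gamma^2N}{5m}\,V .
$$

Since $V(0)=\mathcal C(0)$, the stated decay follows. Finally, on the compact region where all $W_i\le3\delta$, the speed $|\dot w|\le|\nabla V|$ is bounded by a time-independent multiple of $\sqrt V$. It is therefore integrable, and $w(t)$ converges to a point of zero cost. ∎
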